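\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\args}{\mathsf{A}}
\newcommand{\defrel}{\mathsf{D}}
\newcommand{\lanset}{\mathsf{L}}
\newcommand{\rulset}{\mathsf{R}}
\newcommand{\kb}{\mathsf{K}}
\newcommand{\namefun}{\mathfrak{n}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\sub}{\mathsf{Sub}}
\newcommand{\conc}{\mathsf{Conc}}
\newcommand{\suc}{\mathsf{Suc}}
\newcommand{\impor}{\mathsf{IMPLY}^{\lor}}
\newcommand{\opor}{\mathsf{OR}}
\newcommand{\opnand}{\mathsf{NAND}}
\newcommand{\lexp}{\preccurlyeq}
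\newcommand{\br}{\mathsf{br}}

\begin{document}
\sloppy

\title{The Exact Expressivity of Finite Preference-Incomplete Structured Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the sets of defeat graphs generated by ASPIC$^+$ frameworks with uncertain preferences, for finitely many arguments and arbitrary preference relations among them. Yuste-Ginel conjectured that binary disjunctions and implications between defeats describe all these sets. We refute the conjecture: no bound on the size of the dependencies suffices. Adding one scheme to his dependencies does give a complete description, and we determine the optimal dependency size for each framework. Size three suffices if every formula has a unique contradictory. In the converse direction, we give a necessary and sufficient condition for a set of graphs to arise from uncertain preferences. It can be tested in polynomial time for defeat-incomplete frameworks, and testing it is NP-complete once implications between defeats are allowed.
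\end{abstract}

%==================
\section{Introduction}
%==================

\paragraph{Context} An agent may know which arguments her opponent can build without knowing how he ranks them. In ASPIC$^+$ \cite{mp13} the ranking decides which attacks succeed, so she has to consider several defeat graphs, called completions. Abstract formalisms describe such sets of graphs directly. Defeat-incomplete frameworks (def-IAFs) declare some defeats uncertain \cite{cayrol}, and frameworks with dependencies (dep-IAFs) also constrain which uncertain defeats occur together \cite{fff}. Abstract models can carry assumptions that their instantiations do not share \cite{pdw}, so one would like to know exactly how the two levels are related.

\paragraph{Motivation and previous work} For uncertain rules and premises, implicative dependencies among arguments are sufficient \cite{py}. Uncertain preferences were suggested as a source of uncertain defeats in \cite{baumeister}, and the removal of defeats by new preferences had been examined earlier in \cite{mp12}. The closest work to ours is Yuste-Ginel's study \cite{yg} of preference-incomplete structured frameworks (pref-ISAFs), a formalism that he defined in 2024. He shows that neither disjunctions of opposite defeats nor implications between two defeats capture pref-ISAFs on their own, and that some def-IAF is equivalent to no pref-ISAF. His main positive result \cite[Proposition 7]{yg} identifies the fixed and the uncertain defeats of a pref-ISAF and proves that certain disjunctions and implications hold in all its completions. He conjectures that these two forms of dependency together are sufficient \cite[Conjecture 1]{yg}. The only upper bound established there is the class of all dep-IAFs, which can express every set of completions.

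\paragraph{Focus and methodology} We keep the setting of \cite{yg}: theories generate finitely many arguments, and preferences are arbitrary relations among arguments. We prove the following.
\begin{itemize}
\item The conjecture is false, even over propositional literals. For general contrariness functions it remains false if arbitrary dependencies of any fixed size are allowed (Proposition \ref{prop:negative}).
\item One further scheme makes the dependencies of \cite{yg} complete (Theorem \ref{thm:complete}).
\item A combinatorial parameter gives the optimal dependency size for each pref-ISAF, and so identifies those for which the conjecture holds (Theorem \ref{thm:size}). If every formula has exactly one contradictory, size three is enough (Theorem \ref{thm:unique}).
\item A set of graphs comes from a pref-ISAF iff it meets a condition stated in terms of the graphs alone (Theorem \ref{thm:char}).
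\item Deciding this condition takes polynomial time for def-IAFs (Corollary \ref{cor:def}) and is NP-complete for implicative def-IAFs (Theorem \ref{thm:np}).
\end{itemize}
The proofs separate direct attacks from the defeats that superarguments inherit. This distinction belongs to ASPIC$^+$ \cite{mp13}. Liao \cite{liao} develops it abstractly and observes that a defeat graph does not determine the subargument relation. The main point of our characterisation is that a set of completions still determines an adequate substitute for that relation, up to a choice among arguments that always have the same defeaters.

%==================
\section{Background}
%==================

\subsection{Abstract frameworks with uncertain defeats}

An \textbf{abstract argumentation framework} \cite{dung} consists of a finite set $\args$ of arguments and a defeat relation on $\args$. The frameworks in a set of completions will always share their arguments, so we identify them with their defeat relations. A \textbf{family} over $\args$ is a non-empty set of binary relations on $\args$. For a relation $E$, we put $E[x]=\{y\mid\ang{x,y}\in E\}$.

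\begin{definition}[\cite{cayrol,fff}]
A \textbf{dep-IAF} is a tuple $\ang{\args,\defrel^F,\defrel^?,\Delta}$. Here $\defrel^F$ and $\defrel^?$ are disjoint relations on the finite set $\args$, and $\Delta$ is a set of \textbf{dependencies} $\impor(P,Q)$, $\opor(P)$ or $\opnand(P)$, with $P,Q\subseteq\defrel^?$ non-empty. A relation $D$ satisfies
\begin{itemize}
\item $\impor(P,Q)$ iff $P\not\subseteq D$ or $Q\cap D\neq\varnothing$;
\item $\opor(P)$ iff $P\cap D\neq\varnothing$;
\item $\opnand(P)$ iff $P\not\subseteq D$.
\end{itemize}
A \textbf{completion} is a relation $D$ with $\defrel^F\subseteq D\subseteq\defrel^F\cup\defrel^?$ that satisfies all of $\Delta$. We write $\com(\cdot)$ for the set of completions. A \textbf{def-IAF} is a dep-IAF with $\Delta=\varnothing$.
\end{definition}

The \textbf{size} of a dependency is the number of defeats it mentions. We abbreviate $\impor(\{d\},Q)$ as $d\to Q$.

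\begin{definition}
Let $k\geq1$. A dep-IAF is a \textbf{$k$-dis-imp-IAF} iff each of its dependencies has the form $\opor(\{\ang{x,y},\ang{y,x}\})$ or the form $d\to Q$ with $|Q|\leq k$. It is a \textbf{dis-imp$^\lor$-IAF} iff it is a $k$-dis-imp-IAF for some $k$. It is an \textbf{imp-IAF} iff all its dependencies have the form $d\to\{d'\}$.
\end{definition}

The \textbf{dis-imp-IAFs} of \cite{yg} are the $1$-dis-imp-IAFs.

\subsection{ASPIC$^+$}

\begin{definition}[\cite{mp13}]
An \textbf{argumentation theory} $\ang{\lanset,\overline{\cdot},\rulset,\namefun,\kb}$ has the following components.
\begin{itemize}
\item A language $\lanset$ and a function $\overline{\cdot}:\lanset\to\wp(\lanset)$. A formula $\varphi\in\overline{\psi}$ is a \textbf{contradictory} of $\psi$ if $\psi\in\overline{\varphi}$, and a \textbf{contrary} of $\psi$ otherwise. Every formula has a contradictory.
\item A set $\rulset$ of rules, partitioned into strict rules $\rulset_s$ and defeasible rules $\rulset_d$. A rule $\ang{\Gamma,\varphi}$ has a finite set $\Gamma\subseteq\lanset$ of antecedents, possibly empty, and a consequent $\varphi\in\lanset$.
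\item A partial naming function $\namefun:\rulset_d\to\lanset$.
\item A knowledge base $\kb\subseteq\lanset$, partitioned into axioms $\kb_n$ and ordinary premises $\kb_p$.
\end{itemize}
\end{definition}

\begin{definition}[\cite{mp13}]
\textbf{Arguments} are built in finitely many steps as follows. Each $\varphi\in\kb$ is an argument with conclusion $\varphi$. If $r=\ang{\{\varphi_1,\dots,\varphi_n\},\varphi}$ is a rule and $X_1,\dots,X_n$ are arguments with conclusions $\varphi_1,\dots,\varphi_n$, then applying $r$ to them gives an argument with conclusion $\varphi$, \textbf{top rule} $r$ and \textbf{immediate subarguments} $X_1,\dots,X_n$. We write $\conc(X)$ for the conclusion of $X$. The set $\sub(X)$ of \textbf{subarguments} consists of $X$ and the subarguments of its immediate subarguments.
\end{definition}

As usual, there is one immediate subargument per antecedent, their order is irrelevant, and $\Rightarrow$ marks defeasible rules and their applications. Following \cite{yg}, \emph{all theories are assumed to have finitely many arguments}.

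\begin{definition}[\cite{mp13}]
An argument $Z$ is \textbf{vulnerable} iff it is an ordinary premise or its top rule is defeasible. For vulnerable $Z$, the pair $\ang{X,Z}$ is
\begin{itemize}
\item a \textbf{preference-independent direct attack} iff $\conc(X)$ is a contrary of $\conc(Z)$, or $Z$ has a named top rule $r$ with $\conc(X)\in\overline{\namefun(r)}$;
\item a \textbf{preference-dependent direct attack} iff $\conc(X)$ is a contradictory of $\conc(Z)$.
\end{itemize}
Let $\leq$ be a relation on arguments, with strict part ${<}={\leq}\setminus{\leq^{-1}}$. The set $\suc(\leq)$ of \textbf{successful} direct attacks consists of the preference-independent ones and the preference-dependent ones $\ang{X,Z}$ with $X\not<Z$. For a relation $S$ on arguments, let
\[S^\uparrow=\{\ang{X,Y}\mid \ang{X,Z}\in S\text{ for some }Z\in\sub(Y)\}.\]
The \textbf{defeat relation} is $\defrel(\leq)=\suc(\leq)^\uparrow$.
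\end{definition}

This is the standard notion of defeat by undermining, rebutting and undercutting, with the attacks grouped by the subargument on which they take place.

%==================
\section{ASPIC$^+$ with uncertain preferences}
%==================

\subsection{Definitions and examples}

\begin{definition}[see \cite{yg}]
A \textbf{pref-ISAF} $\IS$ is an argumentation theory together with two disjoint relations $\leq^F$ and $\leq^?$ on its set $\args$ of arguments. A \textbf{preference-completion} is a relation $\leq^*$ with ${\leq^F}\subseteq{\leq^*}\subseteq{\leq^F}\cup{\leq^?}$. The family of \textbf{completions} is
\[\com(\IS)=\{\defrel(\leq^*)\mid{\leq^*}\text{ is a preference-completion}\}.\]
\end{definition}

In the next two examples there are no axioms, strict rules or rule names, and $\leq^F$ is the identity relation.

\begin{example}\label{ex:k}
For $k\geq1$, let $\IS_k$ have the language $\{p_0,\dots,p_k,q,q'\}$. The formulas $p_0$ and $p_i$ are contradictories for $1\leq i\leq k$, so are $q$ and $q'$, and there are no other conflicts. The ordinary premises are $p_0,\dots,p_k$. The only rule is $p_1,\dots,p_k\Rightarrow q$, which yields one further argument $Y$. Let ${\leq^?}=\{\ang{p_0,p_i}\mid1\leq i\leq k\}$. The completions are $D_\varnothing=\{\ang{p_i,p_0}\mid 1\leq i\leq k\}$ and, for each non-empty $I\subseteq\{1,\dots,k\}$,
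\[D_I=D_\varnothing\cup\{\ang{p_0,p_i}\mid i\in I\}\cup\{\ang{p_0,Y}\}.\]
\end{example}

\begin{example}\label{ex:lit}
Let $\IS_{\mathrm{lit}}$ have propositional literals as its language, each in conflict only with its complement. The ordinary premises are $a$, $b$ and $\lnot r$. The rules are
\[a\Rightarrow r,\qquad b\Rightarrow r,\qquad r\Rightarrow s,\qquad r,s\Rightarrow u.\]
Write $X$ for the argument $\lnot r$, and put $Z_a=[a\Rightarrow r]$, $Z_b=[b\Rightarrow r]$ and $Y=[Z_a,[Z_b\Rightarrow s]\Rightarrow u]$. Let ${\leq^?}=\{\ang{X,Z_a},\ang{X,Z_b}\}$. There is one completion for each $I\subseteq\{a,b\}$, namely
\[D_I=\{\ang{Z_a,X},\ang{Z_b,X}\}\cup\{\ang{X,Z_i}\mid i\in I\}^\uparrow.\]
\end{example}

The following notation is used throughout the paper.

\begin{definition}
Given $\IS$, let $S^\cap$ and $S^\cup$ be the intersection and the union of the sets $\suc(\leq^*)$ over all preference-completions. Put
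\[F=(S^\cap)^\uparrow,\qquad O=S^\cup\setminus F,\qquad U=O^\uparrow\setminus F.\]
The members of $O$ are the \textbf{open attacks}. For any relation $G$, a subset $S\subseteq G$ is \textbf{legal} iff it contains at least one of $\ang{x,z}$ and $\ang{z,x}$ whenever both belong to $G$.
\end{definition}

Note that $F^\uparrow=F$ and $O\subseteq U$.

\begin{proposition}\label{prop:normal}
Let $\IS$ be a pref-ISAF.
\begin{enumerate}
\item Every $\ang{X,Z}\in O$ is a preference-dependent direct attack with $X\neq Z$. If moreover $X$ is vulnerable, then $\ang{Z,X}\in F\cup O$.
\item $\com(\IS)=\{F\cup S^\uparrow\mid S\text{ is a legal subset of }O\}$.
\item For every argument $X$ and every $B\subseteq O[X]$, some completion $D$ has $D[X]=F[X]\cup\{Y\mid\sub(Y)\cap B\neq\varnothing\}$.
\item $\bigcap\com(\IS)=F$ and $\bigcup\com(\IS)=F\cup U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $N=S^\cup\setminus S^\cap$, so that $O=N\setminus F$. A pair $\ang{X,Z}\in N$ is a direct attack that can fail. Hence it is preference-dependent, it succeeds under $\leq^*$ iff $X\not<^*Z$, and $X<^*Z$ holds for some preference-completion.

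(\textbf{1.}) Take $\leq^*$ with $X<^*Z$. Then $X\neq Z$ and $Z\not<^*X$. If $X$ is vulnerable, then $\ang{Z,X}$ is a preference-dependent direct attack that succeeds under $\leq^*$. So it lies in $S^\cup\subseteq F\cup O$.

(\textbf{2.}) We first show that the sets $\suc(\leq^*)\cap N$ are exactly the legal subsets of $N$. The success of $\ang{X,Z}$ and of $\ang{Z,X}$ depends only on which of these two pairs belong to $\leq^*$. These choices are independent for different sets $\{X,Z\}$, so we may consider one such set at a time. If just one of the two pairs is in $N$, it can succeed and it can fail. If both are in $N$, then $X<^*Z$ in one preference-completion and $Z<^*X$ in another, so both pairs belong to $\leq^?$. Putting exactly one of them in $\leq^*$ makes exactly that attack fail, and putting both or neither makes both succeed. This proves the claim.

The completions are therefore the sets $F\cup S_1^\uparrow$ with $S_1$ legal in $N$. If $S_1$ is legal in $N$, then $S_1\cap O$ is legal in $O$. If $S$ is legal in $O$, then $S\cup(N\cap F)$ is legal in $N$. Neither operation changes the resulting relation, because $F^\uparrow=F$.

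(\textbf{3.}) Since $O$ is irreflexive, $(O\setminus(\{X\}\times\args))\cup(\{X\}\times B)$ is legal in $O$. Apply item 2.

(\textbf{4.}) By item 2, every completion lies between $F$ and $F\cup U$, and $S=O$ gives $F\cup U$. By item 3 with $B=\varnothing$, each pair outside $F$ is missing from some completion.
\end{proof}

By item 4, $F$ and $U$ are the fixed and uncertain defeats already identified in \cite[Proposition 7, items 1--2]{yg}.

\subsection{Comparing sets of completions}

\begin{definition}[\cite{yg,py}]
Families $T$ over $\args$ and $T'$ over $\args'$ are \textbf{equivalent} iff some bijection $\args\to\args'$ carries $T$ onto $T'$. Two frameworks are equivalent iff their sets of completions are. For classes of frameworks, $\mathsf{X}\lexp\mathsf{Y}$ means that each member of $\mathsf{X}$ is equivalent to a member of $\mathsf{Y}$.
\end{definition}

Conjecture 1 of \cite{yg} states that pref-ISAFs $\lexp$ dis-imp-IAFs. Our abstract classes are closed under renaming, so we use structured arguments as abstract ones and take the bijection to be the identity. Lower bounds will come from an elementary fact that is familiar from constraint satisfaction (see \cite{jcc}).

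\begin{fact}\label{fact:local}
Let $T$ be the set of completions of a dep-IAF over $\args$ whose dependencies have size at most $m$, where $m\geq1$. Let $E\subseteq\args\times\args$. Suppose that for every set $J$ of at most $m$ pairs some $D\in T$ agrees with $E$ on $J$, that is, $D\cap J=E\cap J$. Then $E\in T$.
\end{fact}

\begin{proof}
Singletons $J$ give $\defrel^F\subseteq E\subseteq\defrel^F\cup\defrel^?$. Taking for $J$ the defeats mentioned in a dependency shows that $E$ satisfies it.
\end{proof}

\subsection{Negative results}

Dependencies of bounded size cannot say that a defeat must have been inherited from one of many subarguments.

\begin{proposition}\label{prop:negative}
\leavevmode
\begin{enumerate}
\item For $k\geq1$, $\IS_k$ is equivalent to no dep-IAF whose dependencies have size at most $k$.
\item $\IS_{\mathrm{lit}}$ is equivalent to no dep-IAF whose dependencies have size at most $2$.
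\end{enumerate}
\end{proposition}

\begin{proof}
(\textbf{1.}) The relation $E=D_\varnothing\cup\{\ang{p_0,Y}\}$ is not a completion. Let $|J|\leq k$. If $\ang{p_0,Y}\notin J$, then $D_\varnothing$ agrees with $E$ on $J$. Otherwise $J$ misses some $\ang{p_0,p_i}$ with $1\leq i\leq k$, and $D_{\{i\}}$ agrees with $E$ on $J$. Apply Fact \ref{fact:local}.

(\textbf{2.}) The relation $E=D_{\{a\}}\cap D_{\{b\}}$ contains $\ang{X,Y}$ but neither $\ang{X,Z_a}$ nor $\ang{X,Z_b}$, so it is not a completion. Since $D_\varnothing\subseteq E$, on any given pair at most one of $D_\varnothing$, $D_{\{a\}}$, $D_{\{b\}}$ disagrees with $E$. Hence on any two pairs one of the three agrees with $E$. Apply Fact \ref{fact:local}.
\end{proof}

\begin{corollary}\label{cor:false}
For every $k\geq1$, pref-ISAFs $\not\lexp$ $k$-dis-imp-IAFs. In particular, Conjecture 1 of \cite{yg} is false.
\end{corollary}

\begin{proof}
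The dependencies of a $k$-dis-imp-IAF have size at most $k+1$. Use $\IS_{k+1}$.
\end{proof}

\begin{remark}\label{rem:orders}
In both examples every preference-completion is a partial order. So Proposition \ref{prop:negative} still holds if only preorders, or only partial orders, are admitted as preference-completions.
\end{remark}

\subsection{The positive expressivity threshold}

The counterexamples show which dependency is missing. We now prove that nothing else is.

\begin{definition}
Given $\IS$, let $\Delta_\IS$ consist of the following dependencies.
\begin{description}
\item[(Or)] $\opor(\{\ang{X,Z},\ang{Z,X}\})$, whenever both pairs are in $O$.
\item[(Up)] $\ang{X,Z}\to\{\ang{X,Y}\}$, whenever both pairs are in $U$ and $Z\in\sub(Y)$.
\item[(Down)] $\ang{X,Y}\to\{\ang{X,Y'}\in U\mid Y'\text{ is an immediate subargument of }Y\}$, whenever $\ang{X,Y}\in U\setminus O$.
\end{description}
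\end{definition}

The schemes (Or) and (Up) are those of \cite[Definition 13]{yg}, restricted to uncertain defeats. Their soundness is due to \cite[Proposition 7, items 3--4]{yg}.

\begin{theorem}\label{thm:complete}
For every pref-ISAF $\IS$, the tuple $\ang{\args,F,U,\Delta_\IS}$ is a dis-imp$^\lor$-IAF whose set of completions is $\com(\IS)$.
\end{theorem}

\begin{proof}
Let $S\subseteq O$ and $\ang{X,Y}\in (U\setminus O)\cap S^\uparrow$. Then $\ang{X,Z}\in S$ for a proper subargument $Z$ of $Y$. Choose an immediate subargument $Y'$ of $Y$ with $Z\in\sub(Y')$. We have $\ang{X,Y'}\in S^\uparrow$. Also $\ang{X,Y'}\notin F$, since $F^\uparrow=F$ and $\ang{X,Y}\notin F$. Thus $\ang{X,Y'}\in U\cap S^\uparrow$. With $S=O$, this shows that the right-hand sides in (Down) are non-empty, so the tuple is a dis-imp$^\lor$-IAF.

Let $D\in\com(\IS)$, and write $D=F\cup S^\uparrow$ with $S$ legal in $O$ (Proposition \ref{prop:normal}). Then $F\subseteq D\subseteq F\cup U$. The relation $D$ satisfies (Or) because $S\subseteq D$, (Up) because $D^\uparrow=D$, and (Down) by the previous paragraph.

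Conversely, let $D$ be a completion of $\ang{\args,F,U,\Delta_\IS}$ and put $S=D\cap O$. By (Or), $S$ is legal in $O$. By (Up), $F\cup S^\uparrow\subseteq D$. For the other inclusion, take $\ang{X,Y}\in D\cap U$. We show $\ang{X,Y}\in S^\uparrow$ by induction on the construction of $Y$. If $\ang{X,Y}\in O$, then it lies in $S$. Otherwise (Down) gives an immediate subargument $Y'$ with $\ang{X,Y'}\in D\cap U$. By induction $\ang{X,Y'}\in S^\uparrow$, and hence $\ang{X,Y}\in S^\uparrow$. So $D=F\cup S^\uparrow\in\com(\IS)$.
\end{proof}

\begin{corollary}\label{cor:arity}
pref-ISAFs $\lexp$ dis-imp$^\lor$-IAFs. If all rules of $\IS$ have at most $k$ antecedents, where $k\geq1$, then $\IS$ is equivalent to a $k$-dis-imp-IAF.
\end{corollary}

So the conjecture is true for rules with at most one antecedent. The framework $\IS_k$ shows that the dependency size $k+1$ cannot be lowered in general. A particular framework may admit shorter dependencies, however, and the following parameter measures how short they can be.

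\begin{definition}
For $\ang{X,Y}\in U$, let $\sigma(X,Y)=\sub(Y)\cap O[X]$, which is non-empty. Let $\Sigma_X=\{\sigma(X,Y)\mid Y\in U[X]\}$. A set $Q\in\Sigma_X$ is \textbf{principal} iff $Q=\sigma(X,Z)$ for some $Z\in Q$. For non-principal $Q$, let $c_X(Q)$ be the least number of members of $\Sigma_X$, all proper subsets of $Q$, whose union is $Q$. The \textbf{branching number} $\br(\IS)$ is the largest of the numbers $c_X(Q)$, or $1$ if there is no non-principal set.
\end{definition}

The number $c_X(Q)$ exists, because the sets $\sigma(X,Z)$ with $Z\in Q$ form such a cover. It is always at least $2$.

\begin{theorem}\label{thm:size}
For every pref-ISAF $\IS$ and every $k\geq1$, the following are equivalent.
\begin{enumerate}
\item $\br(\IS)\leq k$.
\item $\IS$ is equivalent to a $k$-dis-imp-IAF.
\item $\IS$ is equivalent to a dep-IAF whose dependencies have size at most $k+1$.
\end{enumerate}
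\end{theorem}

\begin{proof}
For $S\subseteq O$ and $\ang{X,Y}\in U$, the definitions give
\begin{equation}\label{eq:sigma}
\ang{X,Y}\in F\cup S^\uparrow\quad\text{iff}\quad\sigma(X,Y)\cap S[X]\neq\varnothing.
\end{equation}

($\mathbf{1\Rightarrow2}$) Keep $F$, $U$, (Or) and (Up). For $\ang{X,Y}\in U\setminus O$ and $Q=\sigma(X,Y)$, replace (Down) as follows. If $Q$ is principal, say $Q=\sigma(X,Z)$ with $Z\in Q$, use $\ang{X,Y}\to\{\ang{X,Z}\}$. Otherwise use $\ang{X,Y}\to\{\ang{X,Y_1},\dots,\ang{X,Y_c}\}$, where $c\leq k$ and the sets $\sigma(X,Y_i)\subsetneq Q$ cover $Q$. By \eqref{eq:sigma}, all completions of $\IS$ satisfy the new dependencies.

Let $D$ be a completion of the resulting $k$-dis-imp-IAF. As before, $S=D\cap O$ is legal and $F\cup S^\uparrow\subseteq D$. We show by induction on $|\sigma(X,Y)|$ that $\sigma(X,Y)$ meets $S[X]$ whenever $\ang{X,Y}\in D\cap U$. If $\ang{X,Y}\in O$, then $Y$ lies in both sets. If not, and $\sigma(X,Y)$ is principal, then the chosen $Z$ lies in both. In the remaining case some $\ang{X,Y_i}$ is in $D$, and the induction hypothesis applies to $\sigma(X,Y_i)\subsetneq\sigma(X,Y)$. By \eqref{eq:sigma}, $D=F\cup S^\uparrow\in\com(\IS)$.

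($\mathbf{2\Rightarrow3}$) This is immediate.

($\mathbf{3\Rightarrow1}$) Suppose that $Q\in\Sigma_X$ is non-principal and $c_X(Q)>k$. Since $O$ is irreflexive, $S_0=O\setminus(\{X\}\times Q)$ is legal. Hence
\[D_0=F\cup S_0^\uparrow\qquad\text{and}\qquad D_Z=F\cup(S_0\cup\{\ang{X,Z}\})^\uparrow\quad(Z\in Q)\]
are completions. Let $H=\{\ang{X,Y}\mid Y\in U[X],\ \sigma(X,Y)=Q\}$, which is non-empty, and let $E=D_0\cup H$.

The relation $E$ is not a completion. Indeed, by \eqref{eq:sigma} a completion that meets $H$ contains $\ang{X,Z}$ for some $Z\in Q$. But $\sigma(X,Z)\subsetneq Q$ for all $Z\in Q$, so no such pair lies in $D_0$ or in $H$.

By \eqref{eq:sigma} again, for each $Z\in Q$ we have $E\subseteq D_Z$ and
\[D_Z\setminus E=\{\ang{X,Y}\mid Y\in U[X],\ Z\in\sigma(X,Y)\subsetneq Q\}.\]
Let $|J|\leq k+1$. If $J\cap H=\varnothing$, then $D_0$ agrees with $E$ on $J$. Otherwise $J$ contains at most $k$ pairs $\ang{X,Y}\in U$ with $\sigma(X,Y)\subsetneq Q$. As $c_X(Q)>k$, some $Z\in Q$ lies in none of these sets $\sigma(X,Y)$, and then $D_Z$ agrees with $E$ on $J$. By Fact \ref{fact:local}, item 3 fails.
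\end{proof}

\begin{corollary}
A pref-ISAF is equivalent to a dis-imp-IAF iff, for every $\ang{X,Y}\in U$, some member of $\sigma(X,Y)$ has all the other members as subarguments.
\end{corollary}

For languages of literals the conjecture fails, but by the smallest possible margin, however long the rules are.

\begin{theorem}\label{thm:unique}
If every formula of $\IS$ has exactly one contradictory, then $\IS$ is equivalent to a $2$-dis-imp-IAF.
\end{theorem}

\begin{proof}
No argument $Z$ has a proper subargument $Z'$ with the same conclusion. Otherwise, substituting any argument for that conclusion in place of $Z'$ would give a strictly larger argument for it, and there would be infinitely many arguments.

Let $Q=\sigma(X,Y)$ be non-principal, so that it has distinct members $Z_1$ and $Z_2$. By Proposition \ref{prop:normal}(1), all members of $Q$ conclude the unique contradictory $\varphi$ of $\conc(X)$. Hence none of them is a proper subargument of another, and $\sigma(X,Z_1)=\{Z_1\}$. Let $Y_1$ be the argument obtained from $Y$ by replacing every occurrence of $Z_1$ with $Z_2$. Each $W'\in\sub(Y_1)$ falls under one of two cases.

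\noindent(\textbf{Case}: $W'\in\sub(Y)$ and $Z_1\notin\sub(W')$) This includes the subarguments of $Z_2$. Here $\ang{X,W'}\notin S^\cap$, because $\ang{X,Y}\notin F$. If $\ang{X,W'}\in O$, then $W'\in Q\setminus\{Z_1\}$.

\noindent(\textbf{Case}: $W'$ results from the replacement in some $W\in\sub(Y)$ that has $Z_1$ as a proper subargument) Then $W'$ has the conclusion and the top rule of $W$. That conclusion is not $\varphi$, so $\ang{X,W'}$ is not a preference-dependent direct attack. If it were a preference-independent one, so would be $\ang{X,W}$, and $\ang{X,Y}$ would be in $F$. Hence $\ang{X,W'}\notin S^\cup$.

It follows that $\ang{X,Y_1}\notin F$ and $\sub(Y_1)\cap O[X]\subseteq Q\setminus\{Z_1\}$. A member of $Q\setminus\{Z_1\}$ neither contains $Z_1$ nor is contained in it, so it survives the replacement. Therefore $\ang{X,Y_1}\in U$ and $\sigma(X,Y_1)=Q\setminus\{Z_1\}$. Together with $\sigma(X,Z_1)$, this set covers $Q$. So $\br(\IS)\leq2$, and Theorem \ref{thm:size} applies.
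\end{proof}

\begin{remark}\label{rem:two}
Two contradictories per formula already make the branching number unbounded. Take the propositional language with $\varphi\in\overline{\psi}$ iff $\varphi=\lnot\psi$ or $\psi=\lnot\varphi$. For $k\geq2$, take ordinary premises $\lnot p,a_1,\dots,a_k$, the rules $a_i\Rightarrow p$ and $p\Rightarrow s_i$ for $1\leq i\leq k$, and the rule $s_1,\dots,s_k\Rightarrow\lnot\lnot p$. Let $X$ be the argument $\lnot p$, let $Z_i=[a_i\Rightarrow p]$, and let $Y$ be the argument for $\lnot\lnot p$ that derives each $s_i$ from $Z_i$. Put ${\leq^F}=\{\ang{X,Y}\}$ and ${\leq^?}=\{\ang{X,Z_i}\mid1\leq i\leq k\}$. Then $O={\leq^?}$, and $X$ always defeats every argument for $\lnot\lnot p$ other than $Y$. So $\Sigma_X$ consists of the singletons $\{Z_i\}$ and their union, and the branching number is $k$.
\end{remark}

\subsection{An exact characterisation}

Call a family or an abstract framework \textbf{realisable} iff it is equivalent to (the set of completions of) a pref-ISAF. Theorem \ref{thm:complete} gives a necessary condition. It is not sufficient, since some def-IAFs are not realisable \cite[Proposition 6]{yg}. To close the gap, we look for abstract counterparts of subarguments, direct attacks and vulnerable arguments.

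\begin{definition}
Let $T$ be a family over a finite set $\args$, and let $F_T=\bigcap T$.
\begin{itemize}
\item Write $x\sqsubseteq y$ iff $\ang{w,x}\in D$ implies $\ang{w,y}\in D$, for all $D\in T$ and $w\in\args$. This is a preorder, with strict part $\sqsubset$. We call $x$ and $y$ \textbf{twins} iff $x\sqsubseteq y\sqsubseteq x$. For a relation $S$, put $S^\sqsubseteq=\{\ang{w,y}\mid\ang{w,z}\in S\text{ for some }z\sqsubseteq y\}$.
\item A pair $\ang{w,z}$ is \textbf{primary} iff some $D\in T$ contains $\ang{w,z}$ but no $\ang{w,y}$ with $y\sqsubset z$. An argument $z$ is \textbf{exposed} iff some pair $\ang{w,z}$ is primary.
\item A \textbf{root set} $V$ consists of exactly one member of each twin class of exposed arguments. Its set of \textbf{generators} is
\[G_V=\{\ang{w,z}\mid\ang{w,z}\text{ is primary},\ \ang{w,z}\notin F_T,\ z\in V\}.\]
\end{itemize}
\end{definition}

Replacing $z$ by a twin affects neither whether $\ang{w,z}$ is primary nor whether it lies in $F_T$. In particular, twins of exposed arguments are exposed.

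\begin{theorem}\label{thm:char}
A family $T$ over a finite set is realisable iff it has a root set $V$ such that:
\begin{description}
\item[(Generation)] $T=\{F_T\cup S^\sqsubseteq\mid S\text{ is a legal subset of }G_V\}$;
\item[(Reciprocity)] if $\ang{x,z}\in G_V$ and $x\in V$, then $\ang{z,x}\in F_T\cup G_V$.
\end{description}
In that case $T$ is realised by a pref-ISAF with one rule per argument, an empty knowledge base and no fixed preferences.
\end{theorem}

\begin{proof}
($\Longrightarrow$) The conditions are invariant under renaming, so let $T=\com(\IS)$. Then $F_T=F$ by Proposition \ref{prop:normal}(4). Moreover, $Z\in\sub(Y)$ implies $Z\sqsubseteq Y$. We establish three claims.
\begin{enumerate}
\item[(a)] If $\ang{W,Z}\in O$ and $Z\sqsubseteq Y$, then $\ang{W,Y}\in F$ or $Z\in\sub(Y)$.
\item[(b)] If $\ang{W,Z}\in O$, then $\ang{W,Z}$ is primary and $Z$ is a subargument of each of its twins.
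\item[(c)] If $\ang{W,Y}$ is primary, then $Y$ has a vulnerable twin $Z$ with $\ang{W,Z}\in S^\cup$.
\end{enumerate}

For (a) and (b), Proposition \ref{prop:normal}(3) provides a completion $D$ with
\[D[W]=F[W]\cup\{Y\mid Z\in\sub(Y)\}.\]
If $Z\sqsubseteq Y$, then $Y\in D[W]$, which is (a). Now let $Y\sqsubseteq Z$ and $Y\in D[W]$. Then $\ang{W,Y}\notin F$, since otherwise $\ang{W,Z}$ would belong to every completion. Hence $Z\in\sub(Y)$, and so $Z\sqsubseteq Y$. Thus $D$ witnesses that $\ang{W,Z}$ is primary. Every twin $Y$ of $Z$ satisfies $Y\sqsubseteq Z$ and $Y\in D[W]$, so $Z\in\sub(Y)$. This proves (b).

For (c), let $\defrel(\leq^*)$ witness that $\ang{W,Y}$ is primary. There is $Z\in\sub(Y)$ with $\ang{W,Z}\in\suc(\leq^*)\subseteq\defrel(\leq^*)$, and $Z$ is vulnerable. We have $Z\sqsubseteq Y$ but not $Z\sqsubset Y$, so $Z$ is a twin of $Y$.

By (b), targets of open attacks are exposed, and each twin class contains at most one of them. From each class of exposed arguments select that target if there is one. Otherwise select any vulnerable member, which exists by (c). This gives a root set $V$ of vulnerable arguments, and $O\subseteq G_V$ by (b). Conversely, let $\ang{W,Y}\in G_V$ and take $Z$ as in (c). Since $Z$ is a twin of $Y$, we have $\ang{W,Z}\notin F$, so $\ang{W,Z}\in O$. Then $Z\in V$, which forces $Z=Y$. Therefore $G_V=O$.

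By (a), $F\cup S^\sqsubseteq=F\cup S^\uparrow$ for every $S\subseteq O$. So (Generation) follows from Proposition \ref{prop:normal}(2), and (Reciprocity) from Proposition \ref{prop:normal}(1).

\medskip
($\Longleftarrow$) Let $V$ satisfy both conditions. The relation $G_V$ is irreflexive: a loop in $G_V$ would lie in every legal subset, and hence in $F_T$ by (Generation). Put $F_0=F_T\cap(\args\times V)$. We claim that
\begin{equation}\label{eq:fixed}
F_0^\sqsubseteq=F_T.
\end{equation}
The inclusion from left to right follows from the definition of $\sqsubseteq$. Let $\ang{w,y}\in F_T$, and choose $z\sqsubseteq y$ that is $\sqsubset$-minimal in $F_T[w]$. The set $G_V\setminus(\{w\}\times\args)$ is legal, so some $D\in T$ has $D[w]=F_T[w]$. This $D$ witnesses that $\ang{w,z}$ is primary. Hence $z$ has a twin $z'\in V$. Then $\ang{w,z'}\in F_0$ and $z'\sqsubseteq y$, which proves \eqref{eq:fixed}.

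Write $y\prec x$ iff $y\in V$, $y\neq x$ and $y\sqsubseteq x$. This is a strict partial order, because $V$ contains no two distinct twins. Define a theory as follows.
\begin{itemize}
\item The language has two formulas $p_x$ and $n_x$ for each $x\in\args$, and one more formula $\star$. The knowledge base is empty.
\item For each $x\in\args$ there is one rule $\ang{\{p_y\mid y\prec x\},p_x}$. It is defeasible and named $n_x$ if $x\in V$, and it is strict otherwise.
\item The formulas $p_w$ and $p_z$ are contradictories whenever $\ang{w,z}\in G_V$, and $p_w\in\overline{n_z}$ whenever $\ang{w,z}\in F_0$. The formula $\star$ is a contradictory of every formula. There are no other conflicts.
\end{itemize}
By induction along $\prec$, each $p_x$ is the conclusion of exactly one argument, which we identify with $x$. There are no other arguments. The vulnerable arguments are the members of $V$, and $\sub(x)=\{x\}\cup\{y\in V\mid y\sqsubseteq x\}$. Hence $S^\uparrow=S^\sqsubseteq$ for all $S\subseteq\args\times V$. Let $\IS$ be this theory with ${\leq^F}=\varnothing$ and ${\leq^?}=G_V$.

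The preference-independent direct attacks are exactly the pairs in $F_0$. The preference-dependent ones are the pairs $\ang{w,z}$ with $z\in V$ such that $\ang{w,z}\in G_V$ or $\ang{z,w}\in G_V$. In the second case (Reciprocity) gives $\ang{w,z}\in F_0\cup G_V$. So the direct attacks are the pairs in $F_0\cup G_V$. A pair $\ang{w,z}\in G_V$ succeeds under the empty preference-completion. It fails under $\{\ang{w,z}\}$, since $w\neq z$ and $\ang{w,z}\notin F_0$. Thus $S^\cap=F_0$ and $S^\cup=F_0\cup G_V$. By \eqref{eq:fixed}, $F=F_T$ and $O=G_V$. Proposition \ref{prop:normal}(2) and (Generation) now give $\com(\IS)=T$.
\end{proof}

If no two distinct exposed arguments are twins, there is only one root set, and the criterion involves no choice. For def-IAFs the choices in different classes are independent, and we can say exactly which ones arise from uncertain preferences.

\begin{corollary}\label{cor:def}
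A def-IAF is realisable iff, in its family of completions, every twin class of exposed arguments has a member $x$ such that
\begin{equation}\label{eq:def}
\ang{x,z}\in\defrel^?\ \text{ implies }\ \ang{z,x}\in\defrel^F,\quad\text{for all }z.
\end{equation}
This can be decided in polynomial time.
\end{corollary}

\begin{proof}
Here $F_T=\defrel^F$. For $x\neq y$, we have $x\sqsubseteq y$ iff $\ang{w,x}\in\defrel^F\cup\defrel^?$ implies $\ang{w,y}\in\defrel^F$ for all $w$. It follows that, if $\ang{w,z}\in\defrel^?$, then $z$ has no twin other than itself, and $\defrel^F\cup\{\ang{w,z}\}$ witnesses that $\ang{w,z}$ is primary. So $G_V=\defrel^?$ for every root set $V$. It also follows that $\defrel^F\cup S^\sqsubseteq=\defrel^F\cup S$ for all $S\subseteq\defrel^?$.

Hence (Generation) says that all subsets of $\defrel^?$ are legal, that is, that $\defrel^?$ contains no pair together with its converse. Given this, (Reciprocity) says that all $x\in V$ satisfy \eqref{eq:def}. Conversely, if all $x\in V$ satisfy \eqref{eq:def}, then (Reciprocity) holds. So does (Generation), because $\ang{x,z},\ang{z,x}\in\defrel^?$ would put $x$ in $V$ and contradict \eqref{eq:def}.

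Finally, $\defrel^F$ is the least completion, so a fixed defeat is primary iff $\defrel^F$ witnesses this. Thus $\sqsubseteq$ and the exposed arguments are computable in polynomial time.
\end{proof}

In general the choice of a root set is a real obstacle. Unless $\mathrm{P}=\mathrm{NP}$, Theorem \ref{thm:char} cannot be replaced by a criterion that is checkable in polynomial time on imp-IAFs.

\begin{theorem}\label{thm:np}
Deciding whether a given dis-imp$^\lor$-IAF is realisable is NP-complete. It is NP-complete already for imp-IAFs.
\end{theorem}

\begin{proof}
(\textbf{Membership}) Guess a set $V\subseteq\args$, a strict partial order $\prec$ on $\args$, and relations $F_0,G\subseteq\args\times V$. As in the proof of Theorem \ref{thm:char}, with $G$ in place of $G_V$, these data define a pref-ISAF $\IS$ whose arguments are identified with $\args$. By that proof, the input is realisable iff its set of completions equals $\com(\IS)$ for some guess.

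The subarguments and the direct attacks of $\IS$ can be read off the guess without writing the arguments out. Membership of a pair in $S^\cap$ or $S^\cup$ is decided by trying at most four choices of preferences. So $\ang{\args,F,U,\Delta_\IS}$ is computable in polynomial time, and by Theorem \ref{thm:complete} it remains to compare two dis-imp$^\lor$-IAFs over $\args$. With one variable for each pair of arguments, each of them is described by clauses with at most one negative literal. Satisfiability of such clause sets is decidable in polynomial time, since reversing all signs gives Horn clauses \cite{dg}. The negation of a clause is a set of unit clauses, so we can test in polynomial time whether each description entails every clause of the other.

(\textbf{Hardness}) We reduce from satisfiability. Let $C_1,\dots,C_m$ be non-empty clauses. For each variable $v$, take a block $\{v,\lnot v\}$ of two arguments, and write $P_\ell$ for the block containing the literal $\ell$. For each clause take a block $B_j=\{c_{j,\ell}\mid\ell\in C_j\}$. For each block $B$ of either kind, add one more argument $e_B$. Define an imp-IAF as follows.
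\begin{itemize}
\item The fixed defeats are $\ang{e_B,y}$ for $y\in B$, and $\ang{\ell,y}$ for $\ell\in C_j$ and $y\in B_j$.
\item The uncertain defeats are $\ang{c_{j,\ell},y}$ for $y\in P_\ell$.
\item For each $c_{j,\ell}$, its two uncertain defeats imply each other.
\end{itemize}
Members of one block are twins. Members of different blocks are $\sqsubseteq$-incomparable, because of the arguments $e_B$. The arguments $e_B$ are never defeated, and they are the only arguments strictly below a member of a block. Hence every fixed or uncertain defeat is primary, and the twin classes of exposed arguments are the blocks. A root set $V$ therefore consists of one literal for each variable, which we read as a truth assignment, and one argument $c_{j,\ell_j}$ for each clause.

The generators are all pairs $\ang{c_{j,\ell},y}$ with $\ell\in C_j$ and $y\in P_\ell\cap V$. No generator is the converse of a generator, so all subsets of $G_V$ are legal, and (Generation) holds for every $V$. (Reciprocity) says that, for each $j$, the literal $y\in P_{\ell_j}\cap V$ has a fixed defeat on $c_{j,\ell_j}$, that is, $y\in C_j$. If this holds, the assignment satisfies every clause. Conversely, given a satisfying assignment, choosing for $\ell_j$ a true literal of $C_j$ makes (Reciprocity) hold. By Theorem \ref{thm:char}, the imp-IAF is realisable iff the clauses are satisfiable.
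\end{proof}

%==================
\section{Conclusion}
%==================

\paragraph{Recap.} For finite theories and arbitrary preference relations, Theorem \ref{thm:char} describes exactly the defeat-uncertainty that uncertain preferences produce. The table lists, for several classes of pref-ISAFs, the least $k$ such that all members are equivalent to $k$-dis-imp-IAFs. The conjecture of \cite{yg} was that $k=1$ always works.

\begin{center}
\begin{tabular}{l|c|l}
Restriction & Least $k$ & Proved in\\ \hline
at most $n$ antecedents per rule ($n\geq1$) & $n$ & Cor.~\ref{cor:arity}, Prop.~\ref{prop:negative}(1)\\
one contradictory per formula & $2$ & Thm.~\ref{thm:unique}, Prop.~\ref{prop:negative}(2)\\
at most two contradictories per formula & none & Rem.~\ref{rem:two}, Thm.~\ref{thm:size}\\
a single framework $\IS$ & $\br(\IS)$ & Thm.~\ref{thm:size}
\end{tabular}
\end{center}

\paragraph{Future work.} Two variants are not settled here. The first requires preference-completions to be preorders, or to be lifted from orders on rules and premises. Our counterexamples survive the restriction to preorders (Remark \ref{rem:orders}), but the upper bounds use the independence of the preferences on different pairs of arguments. The second asks for realisability by theories that meet the conditions used in \cite{mp13} to secure the rationality postulates. The construction in Theorem \ref{thm:char} uses the full generality of pref-ISAFs and need not meet those conditions.

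\end{document}
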